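# Hexagon Threshold and Least Complexity of Lyapunov Functions for the Endemic SIR Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming $R_0>\gamma/\mu+2$, Ito constructed strict Lyapunov functions for the endemic equilibrium of the SIR model whose level curves in the $(S,I)$-plane are hexagons. This paper determines how far such constructions can go. For $\gamma\ge19\mu$, hexagons have an exact threshold $R_*\in(\gamma/\mu-1/17,\ \gamma/\mu)$. Above it they certify all states with $I>0$, and below it they cannot certify Ito's domain. For all parameters with $R_0>1$, the least number of sides needed on $\{I>0\}$ is within absolute constant factors of $1+\gamma/(\mu R_0)$. For algebraic sides, the sum of the squared degrees obeys a lower bound of the same order. For fixed $R_0>1$, the least degree of a polynomial Lyapunov function certifying the feasible states with $I>0$ has order $\gamma/\mu$ as $\gamma/\mu\to\infty$.

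## 1. Introduction

A Lyapunov function of an epidemic model proves convergence, and its sublevel sets bound the populations along the way. These bounds are easiest to use when the sets have a short description. This paper asks how short the description can be for the SIR model with recovery rate $\gamma$, death rate $\mu$ and basic reproduction number $R_0$.

The classical Lyapunov functions for the endemic equilibrium contain logarithms [4, 12]. Ito [7] obtained input-to-state stability (ISS) from a different function, whose level curves in the $(S,I)$-plane consist of six segments. His construction covers compact subsets of a domain that omits one corner of the quadrant, and it assumes $R_0>\gamma/\mu+2$. This excludes typical acute infections, for which $\gamma/\mu$ is in the thousands. Later constructions [8, 9] are global, but they use smooth functions. They leave open whether the assumption is forced by the polygonal shape.

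For linear systems, complex eigenvalues limit how few sides an invariant polygon can have [2, 5]. Lower bounds on the complexity of Lyapunov functions are also known for switched systems [1] and, through reachability, for polynomial vector fields [14]. To the author's knowledge, no such bounds have been given for the SIR model.

The first aim of this paper is to find the exact range of hexagons when $\gamma\ge19\mu$. The assumption in [7] can be lowered by slightly more than 2, and no further.

The second aim is to find the cost of leaving that range. For fixed $R_0$, linearization demands only of order $\sqrt{\gamma/\mu}$ sides. The true order is $\gamma/\mu$, because of the deep trough in $I$ that follows an outbreak. The trough also obstructs algebraic level curves and polynomial Lyapunov functions. Explicit constructions match the orders of these lower bounds.

## 2. Preliminaries

Write $r_+=\max\{r,0\}$. Consider a smooth planar system that leaves $X=[0,\infty)\times(0,\infty)$ forward invariant and has an equilibrium $p_e\in(0,\infty)^2$. Boundaries and interiors are taken relative to $X$.

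A *trap* is a compact forward invariant subset of $X$. An *$m$-gon* is a nonempty compact subset of $X$ that is the closure of its interior and whose boundary lies on at most $m$ lines. It need not be convex.

A function *decreases strictly* at $p$ if its upper right Dini derivative along solutions is bounded by a negative constant near $p$. A finite maximum of continuous functions has this property if all terms attaining the maximum at $p$ have it.

A *strict Lyapunov function on $X$* is a locally Lipschitz $V:X\to[0,\infty)$ that has compact sublevel sets, vanishes exactly at $p_e$, and decreases strictly elsewhere. Its sublevel sets, always taken at positive levels, are traps.

**Lemma 2.1.** *Let $\Omega_c$, $c\ge0$, be compact sets with $\Omega_0=\{p_e\}$ and union $X$. Suppose that $[0,\infty)$ is divided into finitely many closed intervals, on each of which*
$$\Omega_c=\{p\in X:h_j(p,c)\le0\text{ for all }j\}$$
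*for finitely many $C^1$ functions with $\partial_ch_j<0$. Suppose also that $\dot h_j(p,c)<0$ whenever $c>c_0$, $p\in\Omega_c$ and $h_j(p,c)=0$. Then $V(p)=\min\{c:p\in\Omega_c\}$ is locally Lipschitz, has the sublevel sets $\Omega_c$, and decreases strictly where $V>c_0$.*

*Proof.* Locally, $V$ is the maximum of the implicit functions $c_j(p)$ defined by the active equations $h_j=0$. Where $V>c_0$, they satisfy $\dot c_j=-\dot h_j/\partial_ch_j<0$. At a division level, one such representation holds inside the sublevel set and another holds outside. The two agree on its boundary. ∎

## 3. SIR Model

The model is
$$\dot S=B-\mu S-\beta SI,\qquad \dot I=\beta SI-(\gamma+\mu)I,\qquad \dot R=\gamma I-\mu R,$$
with positive parameters. Except in Remark 1, $B\equiv\hat B$. Throughout, $R_0=\beta\hat B/(\mu(\gamma+\mu))>1$.

The first two equations define a system on $X$. Its endemic equilibrium $p_e$ has coordinates $\hat S=(\gamma+\mu)/\beta$ and $\hat I=\mu(R_0-1)/\beta$. Define
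$$K=1+\frac\gamma\mu,\qquad \kappa=\frac K{R_0},\qquad \rho=1-\frac1{R_0},\qquad \lambda=\kappa\rho,$$
and introduce the affine coordinates
$$s=S/\hat S=1+\rho v,\qquad w=I/\hat I=1+x .$$
Then $X=\{v\ge-1/\rho,\ w>0\}$ and $s-v=1-v/R_0$. In the time $\mu R_0t$, the system reads
$$\dot v=-v-sx=s-v-sw,\qquad \dot w=\lambda vw. \tag{1}$$
For every constant $n$,
$$\frac{d}{dt}(x+nv)=(\lambda-n)v+(\lambda v-ns)x=(\lambda v-ns)w+n(s-v). \tag{2}$$

**Remark 1.** A strict Lyapunov function $V$ on $X$ extends to the full model. Let $\hat R=\gamma\hat I/\mu$ and
$$y(c)=\max_{V\le c}|I-\hat I|,\qquad r(c)=c+\frac\gamma\mu\int_1^2y(c\tau)\,d\tau,\qquad \mathcal V=\max\{V,\ r^{-1}(|R-\hat R|)\}.$$
Where the second term attains the maximum $c>0$, the derivative of $|R-\hat R|$ in the original time is at most $\gamma y(c)-\mu r(c)\le-\mu c$. Thus $\mathcal V$ is strict, and its sublevel sets are prisms over those of $V$. On each of them, compactness gives $D^+\mathcal V\le-\alpha(\mathcal V)+C|B-\hat B|$ with $\alpha$ of class $\mathcal K$. Hence $\mathcal V$ is an ISS Lyapunov function on each sublevel set for sufficiently small inputs. As in [7, Theorem 5.2], the input range depends on the level.

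## 4. Hexagonal Level Sets

The planar parts of the functions in [7] have 6-gonal traps as sublevel sets. These shrink to $p_e$, and they can be made to contain any compact subset of $\{S>0,\ I>0,\ S+I>\hat S\}$. The first theorem locates the limit of all such constructions.

**Theorem 4.1.** *Assume $\gamma\ge19\mu$, and let $R_*=\tfrac12\big(K+\sqrt{K^2-4K}\big)$.*

*(i) If $R_0>R_*$, there is a strict Lyapunov function on $X$ whose sublevel sets are convex 6-gons.*

*(ii) If $1<R_0<R_*$, then either some neighborhood of $p_e$ contains no 6-gonal trap, or there is $s_0>0$ such that no 6-gonal trap meets $\{s\le s_0\}$.*

Since $R_*+1/(R_*-1)=\gamma/\mu$ and $R_*>18$, we have $\gamma/\mu-1/17<R_*<\gamma/\mu$. Part (i) both weakens the assumption of [7] and enlarges the domain. Part (ii) allows arbitrary slopes and nonconvex hexagons.

## 5. Level Sets for All Parameters

For $0\le s\le1$, define
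$$q(s)=\frac{K(1-s)}{R_0-s},\qquad Q(s)=\int_s^1q(\sigma)\,d\sigma\ \ge\ \frac\kappa2(1-s)^2 .$$
The function $q$ is decreasing and concave. The next theorem concerns a single trap, so it applies however the trap was found.

**Theorem 5.1.** *Let $\Omega$ be a trap containing a point with $s=s_0<1$.*

*(i) If $\partial\Omega$ lies on $m$ lines, then $m\ge Q(s_0)$.*

*(ii) If $\partial\Omega$ lies in the union of the zero sets of nonzero real polynomials of degrees $d_1,\dots,d_m$, then $\sum_jd_j^2\ge Q(s_0)/8$.*

For example, if the trap is a sublevel set of a nonconstant rational function, its numerator or denominator has degree at least $\sqrt{Q(s_0)/8}$. Polygons attain the order in Theorem 5.1 at all levels simultaneously.

**Theorem 5.2.** *There is an absolute constant $C$ such that, for all parameters with $R_0>1$, some strict Lyapunov function on $X$ has convex $m$-gons as sublevel sets, with $m\le C(1+\kappa)$. Every strict Lyapunov function on $X$ with $m$-gonal sublevel sets has $m\ge\max\{3,\kappa/2\}$.*

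For a single polynomial, the necessary degree is linear in $\kappa$.

**Theorem 5.3.** *(i) Let $P$ be a nonconstant polynomial that is nonincreasing along solutions in a trap $\Omega$, with $P\le1$ on $\Omega$ and $P=1$ on $\partial\Omega$. If $\Omega$ contains a rectangle $\{\frac14\le s\le\frac12,\ \frac{w_0}2\le w\le w_0\}$, then $\deg P\ge\kappa/50$.*

*(ii) There are a polynomial $P$ of degree $2\lceil4R_0^2K/(R_0-1)\rceil+1$ and an open set $U\subset X$ containing the feasible triangle $X\cap\{S+I\le\hat B/\mu\}$ with the following properties. We have $P(p_e)=0$, while $P>0$ and $\dot P<0$ on $U\setminus\{p_e\}$. The sets $U\cap\{P\le c\}$, $0<c<1$, are traps that exhaust $U$.*

The feasible triangle contains a rectangle as in (i). Hence, for fixed $R_0$, the least degree for which the conclusion of (ii) can hold has order $\gamma/\mu$ as $\gamma/\mu\to\infty$.

**Remark 2.** Take $R_0=2$ and $\gamma/\mu=3650$, corresponding to a one-week infection and a seventy-year life. Linearization (Lemma 6.3) demands 190 sides. Theorem 5.1 demands more than 1120 for a Lyapunov function on $X$.

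## 6. Proofs for the Lower Bounds

### 6.1. Proof of Theorem 5.1

This subsection uses the coordinates $(s,w)$. Exponentially deep troughs are familiar from slow–fast analysis [10], and the flow along the $S$-axis is identified as an obstacle in [7, Section 7]. The following lemma quantifies its effect on a trap.

**Lemma 6.1.** *A solution in a trap $\Omega$ that starts at $s=s_0<1$ reaches every $\sigma\in(s_0,1)$, and $\ln w-Q(s)$ does not increase until then. Consequently,*
$$g(\sigma)=\min\{w:(\sigma,w)\in\Omega\}$$
*is defined on $[s_0,1)$, its graph lies in $\partial\Omega$, and $\ln g-Q$ is nonincreasing. In particular, $g'\le-qg$ almost everywhere.*

*Proof.* If $s$ stayed below $\sigma$, then $\dot w=-\kappa(1-s)w$ would force $w\to0$, contradicting compactness in $X$. For $s<1$, the bound $\dot s\le1-s/R_0$ gives
$$\frac d{dt}\big(\ln w-Q(s)\big)=-\kappa(1-s)+q(s)\dot s\le0 .$$
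Apply these facts to the solutions starting on the graph of $g$. ∎

To prove (i), let $E$ be the set of $\sigma$ for which $(\sigma,g(\sigma))$ lies on a given line, and suppose that $E$ has positive measure. At almost every $\sigma\in E$, the slope of the line is $g'(\sigma)$. The line is therefore $w=a(b-s)$ with $a>0$, and $0<b-\sigma\le1/q(\sigma)$ at those points. Hence
$$\int_{E\cap[\sigma,1)}q\le q(\sigma)(b-\sigma)\le1 .$$
Letting $\sigma$ tend to the essential infimum of $E$ gives $\int_Eq\le1$. Summing over the lines proves (i).

Part (ii) rests on a limit to how long an algebraic curve can decay exponentially.

**Lemma 6.2.** *Let $F$ be a nonzero real polynomial of degree $d$ in two variables, let $g$ be a positive monotone function on an interval, and let $t>0$. Then*
$$E=\{\sigma:F(\sigma,g(\sigma))=0,\ g'(\sigma)\le-t\,g(\sigma)\}$$
*has measure at most $4d^2/t$.*

*Proof.* Remove all factors $w$ from $F(z,w)$, and let $b$ be its degree in $w$. If $b=0$, then $E$ is finite. Otherwise, for complex $z$ write
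$$F(z,w)=a(z)\prod_{i=1}^b(w-w_i(z)),\qquad|w_1|\ge\dots\ge|w_b|,$$
and set $U_k=\ln|a\,w_1\cdots w_k|$ for $0\le k\le b$.

Outside a finite set, $a\neq0$ and the roots are locally given by nonvanishing holomorphic functions. There $U_k$ is locally a maximum of harmonic functions. Jensen's formula gives
$$|a|\prod_i\max\{|w_i|,r\}\le\max_{|w|=r}|F(z,w)| .$$
Taking $r=1+|z|$ yields $U_k\le n_k\ln(1+|z|)+O(1)$, where $n_k=d-b+k$. Thus $U_k$ extends to a subharmonic function on $\mathbb C$.

By the Riesz–Hadamard representation [6, Chapter 4], a subharmonic function with this growth equals a constant plus $\int(\ln|z-\zeta|-\ln^+|\zeta|)\,d\nu(\zeta)$, where $\nu\ge0$ has mass $\|\nu\|\le n_k$. At real points near which $U_k$ is harmonic, it follows that
$$U_k'(\sigma)=\operatorname{Re}f(\sigma),\qquad f(z)=\int\frac{d\nu(\zeta)}{z-\zeta}.$$

The next step is the classical weak-type estimate of Boole and Loomis [13]. Reflect the mass of $\nu$ in the upper half-plane into the lower one. This leaves $\operatorname{Re}f(\sigma)$ unchanged. Unless $\nu=0$, we then have $\operatorname{Im}f<0$ in the upper half-plane.

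For $\tau>0$, the functions $u_\pm=|\arg(1\mp f/\tau)|$ are therefore bounded and harmonic there, and $y\,u_\pm(iy)\to\|\nu\|/\tau$ as $y\to\infty$. The Poisson formula gives $\int_{\mathbb R}u_\pm=\pi\|\nu\|/\tau$. Since $u_\pm\ge\pi/2$ where $\pm\operatorname{Re}f>\tau$, a limit in $\tau$ gives
$$\big|\{\sigma:U_k\text{ is harmonic near }\sigma,\ \pm U_k'(\sigma)\ge\tau\}\big|\le2n_k/\tau \tag{3}$$
for each sign.

Now take $\sigma\in E$ outside the finite exceptional set. Let $k$ roots have modulus greater than $g(\sigma)$, and let $l>k$ roots have modulus at least $g(\sigma)$. Then $U_k$ and $U_l$ are harmonic near $\sigma$, and
$$U_l(\sigma)-U_k(\sigma)=(l-k)\ln g(\sigma).$$
All but countably many such $\sigma$ are limits of other points of $E$ with the same pair $(k,l)$. Differentiating along those points gives $U_l'-U_k'\le-t$. Hence $U_l'\le-t/2$ or $U_k'\ge t/2$. By (3),
$$|E|\le\frac4t\Big(\sum_{l=1}^bn_l+\sum_{k=0}^{b-1}n_k\Big)=\frac4t(2bd-b^2)\le\frac{4d^2}t.\qquad∎$$

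Apply Lemma 6.2 on $[s_0,\frac{1+s_0}2]$ with $t=q(\frac{1+s_0}2)$. This gives $8\sum_jd_j^2\ge(1-s_0)t$, and $(1-s_0)t\ge Q(s_0)$ by concavity of $q$. Theorem 5.1 is proved.

Letting $s_0\to0$ in (i) gives the bound $\kappa/2$ in Theorem 5.2. The bound 3 holds because small sublevel sets avoid the axis $S=0$.

### 6.2. Proof of Theorem 4.1(ii)

The linear part of the next argument goes back to Dmitriev and Dynkin [5].

**Lemma 6.3.** *If $\lambda>1/4$ and every neighborhood of $p_e$ contains an $m$-gonal trap, then $\sin(\pi/m)\le1/(2\sqrt\lambda)$.*

*Proof.* Each extreme point of the convex hull of a small $m$-gon lies on at least two of the $m$ lines, since otherwise the set would contain a half-disc centered there. Each line contains at most two extreme points. Thus the hull has at most $m$ vertices.

The Jacobian of (1) at $p_e$ has characteristic polynomial $\omega^2+\omega+\lambda$. In a complex coordinate the linearization is therefore
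$$\dot\zeta=\sqrt\lambda\,e^{i(\pi/2+\alpha)}\zeta,\qquad\alpha=\arcsin\frac1{2\sqrt\lambda}.$$
Dilate a sequence of shrinking traps about $p_e$ to radius one, and take a Hausdorff limit along a subsequence. The convex hull of the limit is invariant under the linear flow and has $n\le m$ vertices. It contains a spiral, so $0$ is an interior point.

List the vertices $\zeta_j$ counterclockwise, with central angles $\theta_j$. By invariance, the triangle $0\zeta_j\zeta_{j+1}$ has angle at least $\pi/2-\alpha$ at $\zeta_j$. Hence $|\theta_j-\alpha|<\pi/2$, and the sine rule gives
$$|\zeta_{j+1}|/|\zeta_j|\ge\cos\alpha/\cos(\theta_j-\alpha).$$
Multiplying and using concavity of $\ln\cos$ yields $\cos(2\pi/n-\alpha)\ge\cos\alpha$. Thus $\pi/m\le\pi/n\le\alpha$. ∎

If $2\le R_0<R_*$, then $\lambda=K(R_0-1)/R_0^2>1$, and Lemma 6.3 gives the first alternative. If $R_0<2$, then $Q(0)\ge20(1-\ln2)>6$, and Theorem 5.1(i) gives the second. ∎

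### 6.3. Proof of Theorem 5.3(i)

Two classical inequalities are needed [3, Section 5.1]. If a real polynomial of degree at most $d$ is bounded by 1 on $[-1,1]$, then it is bounded by $(3+\sqrt8)^d$ on $[-3,3]$ (Chebyshev), and its derivative is bounded by $d^2$ on $[-1,1]$ (Markov).

Let $d=\deg P$ and $F=1-P$. On the given rectangle, $F$ is nonnegative and has a maximum $M>0$. Chebyshev's inequality in each variable gives $|F|\le34^dM$ on $[\frac14,\frac34]\times[0,w_0]$.

Follow the solution from a maximizing point until $s=3/4$. There $F\ge M$, and Lemma 6.1 gives $w\le w_0e^{-3\kappa/32}$, because $Q(\frac12)-Q(\frac34)\ge3\kappa/32$. Below this point lies $(\frac34,g(\frac34))$, where $F=0$. Markov's inequality on the line $s=3/4$ gives
$$M\le2d^2\,34^dM\,e^{-3\kappa/32}.$$
Since $2d^2\le3^d$, we obtain $d\ge3\kappa/(32\ln102)>\kappa/50$. ∎

## 7. Proofs for the Constructions

### 7.1. Proof of Theorem 4.1(i)

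The assumptions give $\lambda<1$, $\rho\ge1/2$ and $\lambda R_0\ge1$. Only these inequalities are used. The construction follows the six-sided pattern of [7], but the oblique sides initially have slopes $-\lambda$ and nearly $-\lambda$, instead of $-\kappa$. At high levels, one side is moved from the right to the lower left.

**Step 1: the upper oblique side.** Suppose
$$c>0,\qquad\lambda<n\le\kappa,\qquad\lambda c/(1+\rho c)<n. \tag{4}$$
On the line $x=n(c-v)$, the derivative (2) is negative for $v<c$. If $c>R_0$, it is negative at all points of the line in $X$. There are three cases.

- For $0\le v<c$, we have $(\lambda-n)v\le0$, $\lambda v<ns$ and $x>0$.
- For $v<0$, we have $x>n|v|$ and $ns-\lambda v\ge\lambda$. So (2) is less than $(n-\lambda-\lambda n)|v|\le n(1/R_0-\lambda)|v|\le0$.
- For $v\ge c>R_0$, we have $0<w\le1$. At fixed $v$, (2) is affine in $w$ and negative at both $w=0$ and $w=1$.

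**Step 2: low levels.** Fix $\lambda<m_1<m_2<\min\{1,\kappa\}$, and let $L(c)=c/(1+\rho c)$. Since $L(R_0)=1$, there is $c_1>R_0$ such that $L_1=L(c_1)$ satisfies $m_2L_1<1$ and $\lambda L_1<m_1$. Put $a(c)=m_2c+\Lambda(c-R_0)_+$, with $\Lambda$ so large that $a(c_1)>c_1+1/m_1$.

For $0\le c\le c_1$, define $\Omega_c$ by
$$-L\le v\le a,\qquad-m_2L\le x\le m_2c,\qquad x+m_1v\le m_1c,\qquad x+\lambda v\ge-m_1L .$$
For $c>0$, each side is crossed strictly inward.

- On $v=a$, we have $x\ge-m_2L>-a/(1+\rho a)$, so $\dot v<0$.
- On $v=-L$, we have $\dot v=(c-x)/(1+\rho c)>0$.
- On $x=m_2c$, we have $v<0$, so $\dot x<0$.
- On $x=-m_2L$, we have $v>0$, so $\dot x>0$.
- On $x+\lambda v=-m_1L$, we have $x\le(\lambda-m_1)L<0$ and $\lambda v<1\le\lambda R_0$. So the derivative $-\lambda(s-v)x$ of $x+\lambda v$ is positive.
- On $x+m_1v=m_1c$, Step 1 applies, because $a<c$ when $c\le R_0$.

At $c=c_1$, the constraint $v\le a$ is redundant, since $x>-1$.

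**Step 3: high levels.** The lower boundary of $\Omega_{c_1}$ lies on the graph $w=\ell_0(v)$, where
$$\ell_0(v)=\max\{1-m_1L_1-\lambda v,\ 1-m_2L_1\}.$$
Note that $L_1>1$ and $\ell_0(-L_1)<1$. Let $\ell_1$ be affine with $\ell_1(-L_1)=\ell_0(-L_1)$ and $\ell_1(-1)=0$. Then $\ell=\max\{\ell_0,\ell_1\}$ has three pieces and equals $\ell_0$ for $v\ge-L_1$.

Put $\theta=c_1(\lambda/m_1-\rho)\in(0,1)$. For $c\ge c_1$, let $\delta=(\kappa+\kappa^2)(c-c_1)$ and
$$L=L_1+\delta,\qquad b=m_2c_1+\delta,\qquad n=\frac\lambda{\rho+\theta/c},\qquad\varepsilon=\frac{\ell(-L_1)}{\ell(-L)} .$$
Define $\Omega_c$ by
$$v\ge-L,\qquad x\le b,\qquad v+x/n\le c,\qquad\ell(v)\le w/\varepsilon .$$
These are six linear inequalities, and at $c_1$ they give the set of Step 2. Each relaxes at a positive rate as $c$ grows. For the third one, this follows from $x>-1$ and $\lambda c^2>1$. Again each side is crossed strictly inward.

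- The slope $n$ satisfies (4), so Step 1 covers the upper oblique side.
- We have $(nc)'=n+n^2\theta/(\lambda c)\le\kappa+\kappa^2$. Hence $nc<b$, and $v<0$ on $x=b$.
- If the side $v=-L$ meets $X$, then $\dot v\ge L-(1-\rho L_1)b$ on it. This bound is positive at $c_1$ and increases with $c$.
- On a bottom piece, the derivative of $w/\varepsilon-\ell$ is $\lambda v\ell+|\ell'|(s-v-s\varepsilon\ell)$. For the pieces of $\ell_0$, it is positive at $\varepsilon=1$ as in Step 2, hence for all $\varepsilon\le1$. For $\ell_1$, it equals
$$|\ell_1'|\,\big[\,|v|\,(1-\lambda(|v|-1))+s(1-w)\,\big],$$
which is positive because $1<|v|\le1/\rho\le2$ and $w\le\ell(-L_1)<1$.

The sets $\Omega_c$ are compact and exhaust $X$. Lemma 2.1 completes the proof. ∎

### 7.2. Proof of the Upper Bound in Theorem 5.2

An outer family of polygons handles all levels when $\lambda\le1/20$, and the high levels otherwise. Its sides bound one another cyclically, as in small-gain constructions [11]. The remaining levels are filled by overlapping layers.

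**Step 1: the outer family.** Let $\sigma=\min\{\lambda/2,1/8\}$ and $J=\lceil60\lambda\rceil$. Let $\ell$ now be the piecewise affine interpolant of
$$\ell\big(-j/(3\lambda)\big)=2^j\quad(j=0,1,\dots),\qquad\ell(1+j/\lambda)=2^j(1-\sigma)\quad(j=0,\dots,J),$$
with its last piece continued to the right. It is convex and at least $7/8$. On its pieces, $r=\ell'/\ell$ satisfies
$$-3\lambda\le r\le-\tfrac32\lambda\ \ (v\le0),\qquad-\lambda<r<0\ \ (0\le v\le1),\qquad0<r\le\lambda\ \ (v\ge1). \tag{5}$$
On $v\ge0$, the function $k(v)=(1+v)\ell(v)-1$ has slope at least $5/8$. Hence $\chi(c)=\min\{R_0,k^{-1}(c)\}\le2c$. Define
$$T(v)=\max\{-\lambda(v+2),\ \lambda v,\ 2\lambda v\}+\kappa(v-R_0)_+,$$
$$\delta=\frac{\ln(1+c)}{6(2\lambda+\kappa+1)},\qquad a=\chi+\delta,\qquad M=T(a)+\delta,\qquad L=\min\{6,2c\}+\frac{\ln(1+c)}{6\lambda}.$$
Then $M\le2\lambda\chi+\frac16\ln(1+c)$. The convex polygons
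$$O_c=\{p\in X:-L\le v\le a,\ \ x+T(v)\le M,\ \ \ell(v)\le(1+c)w\}$$
have at most $63\kappa+9$ sides, start from $O_0=\{p_e\}$, and exhaust $X$.

Set $c_0=0$ if $\lambda\le1/20$, and $c_0=e^{40\lambda}-1>3$ otherwise. We verify the hypothesis of Lemma 2.1 for $c>c_0$.

*Right side.* If $a\ge R_0$, then $\dot v<0$ by (1). Otherwise $k(a)>c$, so $w>1/(1+a)$, and $\dot v=s(1-w)-a<0$.

*Top sides.* Use (2) with $n=T'$. On the piece $v\le-1$, it equals $\lambda(v+s)w-\lambda(s-v)<0$. On the other pieces, $x\ge\delta>0$, $(\lambda-n)v\le0$ and $\lambda v<ns$.

*Left side.* This side is present only if $L\le1/\rho$. If $c<3$, then $\lambda\le1/20$ and $M\le2\lambda L$, so $x\le3\lambda L<L$. If $c\ge3$, then $1/\rho>6$ and hence $R_0<2$. In that case $M\le\lambda(L-2)\le T(-L)$, so $x\le0$. In both cases $\dot v=L-sx>0$.

*Bottom sides.* Here
$$\frac d{dt}\ln(\ell/w)=r\dot v-\lambda v=-(r+\lambda)v-rsx .$$
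On the pieces with $v\ge1$, this is negative by (5) and $\dot v<1$. On the other pieces, (5) shows that it is negative provided $x<0$. That inequality follows from
$$\ell(v)\le\ell(-L)\le\ell(-\min\{6,2c\})\sqrt{1+c}<1+c .$$
For the last step, $\ell(-\min\{6,2c\})$ is at most $1+0.3\min\{3,c\}$ if $\lambda\le1/20$, and at most $e^{18\lambda}$ otherwise. Each bound is less than $\sqrt{1+c}$ in its case.

Lemma 2.1 gives a function $V_O$, which proves the theorem if $\lambda\le1/20$.

Assume from now on that $\lambda>1/20$. Since $k(1+J/\lambda)>c_0$, we have $\chi(c_0)\le81$, and therefore
$$O_{c_0}\subset\{|v|\le85,\ \ x\le170\lambda,\ \ \ln w\ge-43\lambda\}. \tag{6}$$

**Step 2: a reference function.** For $v\ge-1/\rho$, let
$$\varphi(v)=\frac v{s-\theta v},\qquad\theta=0\ \ (v\ge0),\qquad\theta=\tfrac12\ \ (v<0),$$
and continue $\varphi$ to the left with slope 1. Then $(1+|v|)^{-2}\le\varphi'\le4$, and on $X$
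$$\varphi(v)\dot v+vx=-v\varphi(v)(1+\theta x)\le-\tfrac12v\varphi(v). \tag{7}$$
Put $z=\ln w$, $\Phi(v)=\lambda\int_0^v\varphi$ and $H=\Phi(v)+x-z$. This variant of the logarithmic function in [12] is convex, has compact sublevel sets, and is positive except at $p_e$. By (6), $H\le A\lambda$ on $O_{c_0}$ for an absolute constant $A$.

**Step 3: one layer.** Let $0<E\le A\lambda$ and $Y=\{H\le8E\}$. We construct a convex piecewise affine function $W$ with three properties:

- **(a)** $|W-H|\le E/10$ on $Y$.
- **(b)** $W$ decreases strictly on $Y\cap\{H\ge E/2\}$.
- **(c)** For $E\le t\le4E$, the set $\{W\le t\}$ has $O(\lambda)$ sides.

In this step, $C$ and $O(\cdot)$ denote absolute constants. A small absolute $\varepsilon>0$ is fixed once (a) and (b) are proved. Put $b=\sqrt{E/\lambda}\le\sqrt A$. On $Y$,
$$|v|\le Cb,\qquad|x|+|z|\le C(\sqrt E+E)\le C\lambda b,\qquad|\dot v|\le C\lambda b .$$

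Let $\hat z(w)$ interpolate $\ln w$ linearly at the nodes $e^{j\Delta}$, where $\Delta=\varepsilon^2b$. Let $\hat\Phi(\xi)$ interpolate $\Phi$ linearly on a grid of mesh $h=\varepsilon^2b/\lambda$. Set
$$\eta=\varepsilon/\lambda,\qquad\xi=v+\eta\hat z(w),\qquad W=\hat\Phi(\xi)+x-\hat z(w).$$
For each interpolant, $O(\lambda/\varepsilon^2)$ nodes cover a neighborhood of the range met on $Y$. Keep only these nodes and continue the end pieces affinely.

Every slope $\pi_i$ of $\hat\Phi$ satisfies $\eta|\pi_i|\le C\varepsilon<1$. Thus $W$ is the maximum of the convex functions $\pi_iv+x-(1-\eta\pi_i)\hat z+\text{const}_i$, and it is convex.

It is also convex in the coordinates $(\xi,w)$. There, a level curve above the minimum meets each grid line in at most two points or one segment. Between grid lines, the curve is straight in both coordinate systems. So it has $O(\lambda/\varepsilon^2)$ sides, which gives (c) once $\varepsilon$ is fixed.

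On the relevant ranges, the interpolation errors for all active pieces are
$$|\hat z-z|\le C\Delta^2,\quad|w\hat z'-1|\le C\Delta,\quad|\hat\Phi-\Phi|\le C\lambda h^2,\quad|\hat\Phi'-\Phi'|\le4\lambda h .$$
Since $|\eta\hat z|\le C\varepsilon b$, they imply $|W-H|\le C\varepsilon E$, which gives (a). They also show that every active piece of $W$ satisfies
$$\dot W/\lambda=\varphi(v+\eta z)(\dot v+\varepsilon v)+vx+O(\varepsilon^2b^2).$$
Write $\varphi(v+\eta z)=\varphi(v)+\vartheta\eta z$ with $1/C\le\vartheta\le4$. Using (7), $v\varphi(v)\ge v^2/C$, $|\eta z|\le C\varepsilon b$ and Young's inequality, we get
$$\dot W/\lambda\le-\tfrac18v\varphi(v)-\vartheta\eta\,s\,xz+C\varepsilon^2b^2. \tag{8}$$
The first two terms are nonpositive, since $xz\ge x-z\ge0$.

If $|v|\ge b\min\{1/3,\,1/(2\sqrt A)\}$, the first term is at most $-b^2/C$. Otherwise $s\ge1/2$ and $\Phi(v)\le E/4$. Then $H\ge E/2$ forces $xz\ge E/4$, and the second term is at most $-\varepsilon b^2/C$. A sufficiently small absolute $\varepsilon$ therefore gives (b).

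**Step 4: joining the layers.** For $k\ge0$, let $W_k$ be the function for $E_k=2^{-k}A\lambda$. Property (a) and convexity along segments from $p_e$ give
$$W_k\ge\min\{H,8E_k\}-E_k/10\quad\text{on }X. \tag{9}$$
Define
$$V_k=4^{-k}\min\{(W_k/E_k-1)_+,\,3\},\qquad V_{-1}=\Lambda(V_O-c_0)_+,\qquad V=\sup_{k\ge-1}V_k .$$
Choose $\Lambda$ so that $V_{-1}>3$ on $\{H\ge3E_0\}$. This is possible because that closed set misses $O_{c_0}$ and $V_O$ has compact sublevel sets.

The functions $V_k$, $k\ge0$, have a common Lipschitz constant. Hence $V$ is locally Lipschitz. It has compact sublevel sets, vanishes at $p_e$, and is positive elsewhere by (9). Near any point other than $p_e$, only finitely many terms matter.

Suppose $W_k\ge4E_k$ at some point. Then $H\ge3.9E_k$ there. For $k\ge1$, (9) gives $V_{k-1}\ge3.4\cdot4^{-k}>V_k$. For $k=0$, we have $V_{-1}>V_0$. Consequently, away from $p_e$, an index $k\ge0$ can attain the supremum only where $E_k<W_k<4E_k$, and (b) applies there. The index $-1$ can attain it only where $V_O>c_0$. Thus $V$ is a strict Lyapunov function.

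Finally,
$$\{V\le t\}=O_{c_0+t/\Lambda}\ \cap\bigcap_{k\ge0:\ 4^kt<3}\{W_k\le(1+4^kt)E_k\}.$$
If $k$ is the largest index present, its constraint implies $H\le4.1E_k$. Then $W_j<E_j$ for $j\le k-3$, so those constraints are redundant. Each sublevel set is therefore an intersection of at most four convex polygons with $O(1+\kappa)$ sides each. ∎

### 7.3. Proof of Theorem 5.3(ii)

The idea is to exponentiate the familiar quadratic-plus-logarithmic Lyapunov function (see [4]) and replace the exponential by a power. Use the time $\mu t$, and put $u=s-1$ and $y=(I-\hat I)/\hat S$. Then
$$\dot y=(R_0-1+Ky)u,\qquad\dot u+\dot y=-u-Ky .$$
Hence $Z=y+\frac K{2(K+1)}(u+y)^2$ satisfies
$$\dot Z=(R_0-1)u-\frac K{K+1}(u^2+Ky^2).$$
Let $N=\lceil4R_0^2K/(R_0-1)\rceil$ and $Z_0=N(R_0-1)/K$. Define
$$U=X\cap\{Z<Z_0\},\qquad F=w(1-Z/Z_0)^N,\qquad P=1-F .$$
On the feasible triangle, $Z\le R_0+R_0^2/2<Z_0$. On $U$,
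$$(Z_0-Z)\frac{\dot F}{KF}=\frac N{K+1}(u^2+Ky^2)-uZ .$$
If $u\ge2(R_0-1)$, then $uZ<uZ_0\le Nu^2/(K+1)$. Otherwise $|u|\le2R_0-1$, and $|Z|\le|y|+u^2+y^2$ gives $|uZ|\le2R_0(u^2+y^2)$, while $N/(K+1)>2R_0$. Thus $\dot P<0$ on $U\setminus\{p_e\}$.

The set $U$ is bounded, $F$ is positive on it, and $F$ vanishes where $w=0$ or $Z=Z_0$. So the sets $U\cap\{P\le c\}$, $0<c<1$, are traps that exhaust $U$. The minimum of $P$ on such a trap can only occur at $p_e$, where $P=0$. ∎

## 8. Concluding Remarks

Two separate mechanisms limit simple Lyapunov functions for the endemic SIR model. Rotation near the equilibrium fixes the threshold for hexagons when $\gamma\ge19\mu$, and shows that the assumption in [7] was nearly optimal for its shape. The trough after an outbreak fixes the order $1+\gamma/(\mu R_0)$ of the number of sides for all parameters. It also rules out any degree bound for polynomial or rational certificates on the feasible triangle that is uniform in $\gamma/\mu$.

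The case $R_0=R_*$ and the exact range of hexagons for $\gamma<19\mu$ are not decided here. The constant in Theorem 5.2 is large and has not been optimized. For fixed $R_0$, the least degree of a rational Lyapunov function on the feasible triangle is only located between the orders $\sqrt{\gamma/\mu}$ and $\gamma/\mu$.
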